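# On the Divergence of Pinpointing and of Pointwise Adaptivity on Bisection Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel of the Neumann problem is often removed by prescribing the solution at a node. We show that in three dimensions this can fail even when the load is compatible, the solution is smooth, and all meshes come from one initial triangulation by newest vertex bisection. We consider linear elements for the Poisson equation and for linear elasticity. For every $\gamma<1/2$ we construct an initial triangulation of a cube, containing some very flat tetrahedra, and a smooth solution, for which refinement towards a vertex makes the error there grow at least like $h_0^{-\gamma}$. Here $h_0$ is the local mesh size, and no exponent above $1/2$ is possible. The solutions pinned at that vertex diverge in $L^2$. The same construction makes an adaptive method diverge, under Neumann or Dirichlet conditions. That method uses the residual indicator for the maximum norm, maximum marking with a parameter $\theta>2/3$, and one bisection per marked element.

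## 1. Introduction

This paper concerns point values of finite element solutions on locally refined meshes. On a cube $\Omega\subset\mathbb R^3$ we consider

$$-\nabla\cdot\sigma(u)=f,\qquad \sigma(u)=\nabla u\quad\text{or}\quad\sigma(u)=2\mu\epsilon(u)+\lambda(\nabla\cdot u)I. \tag{1.1}$$

The first choice is the Poisson equation, with $q=1$ component. The second is linear elasticity, with $q=3$ components, symmetric gradient $\epsilon(u)$ and fixed Lamé constants $\mu>0$, $\lambda\ge0$. Two settings are treated together.

- **(N)** $\Omega=(0,1)^3$, and the flux or traction is given on all of $\partial\Omega$.
- **(D)** $\Omega=(-1,1)^3$, and $u=0$ on $\partial\Omega$.

Problem (N) is singular. A common remedy, called *pinpointing* by Kuchta, Mardal and Mortensen [11], is to prescribe the solution at selected nodes. Bochev and Lehoucq [2] point out that this constraint is not continuous on $H^1$. Nevertheless, optimal convergence is observed in [11, Example 2.1] for the Poisson equation, with the pin at a corner of the cube and the mesh refined towards it. For elasticity the same authors observe divergence and ask for its cause. The load in that experiment is not compatible, so the pins have to carry point forces. This leaves the question whether pinpointing is reliable for compatible loads. For such loads the pin only selects an element of the kernel, and the question becomes one of pointwise convergence of the Galerkin method.

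Pointwise estimates are known on quasi-uniform meshes [6, 16] and on meshes whose size varies slowly enough [5]. For scalar equations, uniform Hölder bounds hold on non-obtuse meshes [7]. Without an angle condition the discrete maximum principle may fail [9]. Newest vertex bisection [12, 17], the usual tool for local refinement, guarantees none of these hypotheses. Its meshes are, however, much more structured than general shape regular ones. For example, their grading is mild enough for $H^1$ stability of the $L^2$ projection [8, 10]. One might hope that they also give pointwise convergence.

The same issue arises in adaptivity. Residual indicators control the maximum norm error for the Dirichlet problem of the Laplacian up to a logarithm [3, 4, 14]. The convergence theory for adaptive methods in [13] allows maximum marking, but it does not cover the maximum norm. We know of no published convergence proof or counterexample for the plain adaptive loop driven by these indicators.

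We give negative answers to both questions for linear elements and a specially built initial triangulation. Theorem 6.1 shows that bisection towards the pin can make the pinned solutions diverge, at nearly the worst rate allowed by the energy estimate. Theorem 7.1 shows that, for a marking parameter $\theta>2/3$, the adaptive loop can produce such meshes by itself. Its error then grows exponentially in the number of steps, although the exact solution is smooth and vanishes near the point of refinement.

Bisection towards a vertex creates a self-similar mesh, which can be analyzed through a matrix symbol as in the infinite element method [18]. Flat elements impose constraints on the discrete space, an effect known from the examples of Babuška and Aziz [1], see also [15]. We use flat elements to tie together nodes from different generations of the refinement. One further flat element then couples distant generations and creates an unbounded discrete solution of finite energy.

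Notation is fixed in §2, and the meshes are built in §3. The unbounded discrete solution is obtained in §4, and its Galerkin approximations are studied in §5. The two theorems are proved in §6 and §7, and §8 lists what remains open.

## 2. Preliminaries

Let $V=H^1(\Omega)^q$ in case (N) and $V=H^1_0(\Omega)^q$ in case (D). The $L^2$ inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$, and $\|\cdot\|_1$ is the $H^1$ norm. Put $a(u,v)=(\sigma(u),\nabla v)$ and $Z=\{z\in V: a(z,z)=0\}$. Thus $Z$ consists of the constants or the rigid motions in case (N), and $Z=\{0\}$ in case (D). The inequalities of Korn and Sobolev give

$$\|v\|_{L^6}+\|\nabla v\|\le C\,a(v,v)^{1/2}\qquad\forall v\in V,\ v\perp Z. \tag{2.1}$$

The constant does not change when $\Omega$ is dilated. Let $\mathcal K=\bigcup_{r>0}r\Omega$, which is an octant or $\mathbb R^3$. Korn's inequality on $r\Omega$ with $r\to\infty$, together with Hardy's inequality, gives on $\mathcal K$

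$$\|v/|x|\|+\|\nabla v\|\le C\,a(v,v)^{1/2}\qquad\text{if } v\in L^6(\mathcal K),\ \nabla v\in L^2(\mathcal K). \tag{2.2}$$

We use newest vertex bisection in Maubach's form. A triangulation is *colored* if its vertices have four ordered colors, all of which occur in every tetrahedron. Each initial tetrahedron is listed as $(v_0,v_1,v_2,v_3)$ in the order of the colors and has tag $3$. A tetrahedron with tag $i$ is cut at the midpoint $v'$ of $v_0v_i$ into

$$(v_0,\dots,v_{i-1},v',v_{i+1},\dots,v_3)\quad\text{and}\quad(v_1,\dots,v_i,v',v_{i+1},\dots,v_3).$$

The children have tag $i-1$, or $3$ if $i=1$. For a colored initial triangulation the following facts hold [12, 17]. All descendants are uniformly shape regular. Uniform refinements are conforming. For any set of marked elements there is a coarsest conforming refinement in which they are bisected.

Let $V_h\subset V$ be the continuous piecewise linear functions on such a mesh, with the origin as a vertex. Let $h_0$ be the smallest diameter of an element containing the origin. The Galerkin approximation $R_hu\in V_h$ is defined by

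$$a(u-R_hu,v)=0\quad\forall v\in V_h,\qquad (u-R_hu,z)=0\quad\forall z\in Z.$$

For $u\perp Z$ it is the solution of the Lagrange multiplier formulation in [11].

In case (N), a *pinned solution* is any $u_h^\bullet\in R_hu+Z$ with $u_h^\bullet(0)=u(0)$. For the Poisson equation this is the result of prescribing the exact value at the origin. For elasticity it covers prescribing the exact displacement there, together with any three conditions that fix the rotations. Indeed, for compatible data the equations deleted by these constraints follow from the remaining ones.

**Lemma 2.1.** *Let $u\in V$ be continuous on $\overline\Omega$, with nodal interpolant $I_hu$. Then*

$$|(u-R_hu)(0)|\le Ch_0^{-1/2}\|u-I_hu\|_1 .$$

*In case (N), every pinned solution satisfies $\|u-u_h^\bullet\|\ge c\,|(u-R_hu)(0)|$.*

*Proof.* An inverse estimate gives $|(I_hu-R_hu)(0)|\le Ch_0^{-1/2}\|I_hu-R_hu\|_{L^6}$. The first claim follows from Sobolev's inequality and Céa's lemma. If $u_h^\bullet=R_hu+z$, orthogonality gives $\|u-u_h^\bullet\|\ge\|z\|\ge c|z(0)|$, and $z(0)=(u-R_hu)(0)$. ∎

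Finally, for vanishing boundary data we use the indicators

$$\eta_F(v)=h_F\,\big|[\sigma(v)n_F]\big|,\qquad \eta_T=h_T^2\|f\|_{L^\infty(T)}+\max_{F\subset\partial T}\eta_F(R_hu). \tag{2.3}$$

Here $h_T$ and $h_F$ are the diameters of the element $T$ and the face $F$, and $[\cdot]$ is the jump across $F$. On a boundary face the jump means $\sigma(v)n_F$ in case (N) and zero in case (D).

From now on $\gamma\in(0,1/2)$ and $\theta\in(2/3,1]$ are fixed.

## 3. Self-similar meshes

### 3.1. Bisection towards a vertex

Take a triangulation of $\Gamma=\{x\in\overline\Omega:\max_i|x_i|=1\}$. The half-lines from the origin through its vertices are called *rays*, and the cones over its triangles are called *sectors*. Give each ray a base point $y\ne0$ and an integer label $L$, so that the three labels of each sector are distinct modulo 3. For $k\in\mathbb Z$, the *node* $y_k=2^{-k}y$ has *index* $k$ and *time* $3k+L$.

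Each sector contains exactly one node $p_j$ of time $j$, and $p_{j+3}=p_j/2$. With brackets denoting convex hulls, put

$$\Delta_j=[0,p_j,p_{j+1},p_{j+2}],\qquad T_j=[p_j,p_{j+1},p_{j+2},p_{j+3}].$$

Cutting the edge $0p_j$ at its midpoint gives two parts of equal volume,

$$\Delta_j=T_j\cup\Delta_{j+1}. \tag{3.1}$$

The tetrahedra $T_j$ of all sectors form a mesh $\mathcal T_\infty$ of $\overline{\mathcal K}\setminus\{0\}$. It is conforming, because the triangles on the common side of two sectors depend only on the order in time of the nodes on that side.

Let $X$ be the space of continuous piecewise linear functions on $\mathcal T_\infty$ with

$$\|v\|_X^2=\sum_{y}\sum_{k\in\mathbb Z}2^{-k}|v(y_k)|^2<\infty.$$

By scaling and (2.2), these are the piecewise linear functions with $v\in L^6$ and $\nabla v\in L^2$, and $a(v,v)^{1/2}$ is an equivalent norm on $X$.

A *front* $\mathcal F$ is a conforming mesh of $\overline{\mathcal K}$ that consists, in each sector, of one $\Delta_j$ and all $T_i$ with $i<j$. On each ray it has a last node, whose index is the *depth* of the ray. In any sector the times of the three last nodes differ by at most 2. Hence there are only finitely many fronts up to dilation by powers of 2.

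Let $V_{\mathcal F}$ be the continuous piecewise linear functions on $\mathcal F$, with no condition at infinity. A piecewise linear function on $\mathcal T_\infty$ lies in $V_{\mathcal F}$ exactly when, for a common value $v(0)$ and on every ray,

$$v(y_k)=v(0)+2^{-k}v'_y\qquad\text{for all } k\ge\text{depth of the ray}. \tag{3.2}$$

We call a triangulation of $\Omega$ *adapted* if, for some $J$, its elements at the origin are the $\Delta_J$ of all sectors, and these do not meet $\Gamma$. Its *refinements at the origin* are the conforming meshes obtained by repeated use of (3.1). Near the origin each of them coincides with a front.

Adapted triangulations exist. Take $I$ so large that all nodes of time at least $I$ lie strictly between the origin and $\Gamma$, and take $J\ge I$. In each sector use $\Delta_J$ and $T_{I-3},\dots,T_{J-1}$, after moving $p_{I-3},p_{I-2},p_{I-1}$ along their rays to $\Gamma$. Call this mesh $\mathcal T(I,J)$.

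Color its nodes by their time modulo 4, and give the origin the color of $J+3$. Order the colors so that $\Delta_J$ is listed as $(0,p_{J+2},p_{J+1},p_J)$. Then $\mathcal T(I,J)$ is colored, and newest vertex bisection of an element at the origin is always the step (3.1).

### 3.2. Construction of the sectors

Let $s\equiv3\pmod 4$ be a large integer, which is fixed in Lemma 4.2. Put

$$\beta=2^{-s/2},\qquad \ell=(3s-5)/2,\qquad M=\ell+5.$$

Note that $\ell$ is even. The construction has three small parameters $\omega,\rho,\delta$, chosen in this order.

*A planar figure.* Above the horizontal axis of a plane, draw a staircase with corners $P^0,P^2,\dots,P^{2M}$. The step from $P^{2i}$ to $P^{2i+2}$ goes down for even $i$ and to the right for odd $i$. Prolong each step a little beyond $P^{2i+2}$, to a point $P^{2i+1}$. For $i=0,\ell,\ell+2$, prolong it down to the axis. We name the following segments.

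- *Wire* $i$, for $0\le i<M$, is $[P^{2i},P^{2i+1}]$. Its *inner point* is $P^{2i+2}$.
- The *lever* is $[P^1,P^{2\ell+5}]$. Its inner point is $P^{2\ell+1}$.
- The *tie* is $[P^{2M-4},P^{2M}]$.

The last two wires have lengths $\omega$ and $\omega^2$, and their inner points are their midpoints. The other wires and the lever do not depend on $\omega$.

No two segments cross. At each inner point the other segments arrive from one side only. On the opposite side of each wire, and of the lever, erect a thin isosceles triangle with that segment as its base. We call it a *shield*, and take it so thin that it overlaps nothing else. Place the figure inside the face $x_3=1$ of $\Gamma$ by a fixed similarity.

*Triangulation and labels.* Give $P^i$ the label $i$. Give the apex of each shield the label of the inner point of its base. Triangulate the complement of the shields in $\Gamma$, using as edges the tie, the two parts of each base, and the two other sides of each shield. Since $2\ell\equiv1\pmod3$, each of these edges joins labels that differ modulo 3. Label the remaining vertices arbitrarily.

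If both labels of an edge equal $L$ modulo 3, insert its midpoint with label $L+1$. A triangle with inserted points is then repaired as follows. If its boundary carries only two residues, join the boundary to the centroid and give the centroid the third residue. Otherwise it has exactly one inserted point, which is joined to the opposite vertex.

Finally, add the shields, and for each wire and for the lever add the degenerate triangle formed by its three points. Every triangle now has three distinct residues.

The sectors over the degenerate triangles are called *flat*, and we also refer to them as wires and lever. The other sectors are *regular*. Two flat sectors share at most a ray, and every ray belongs to a regular sector. The rays through $P^0,\dots,P^{2M}$ form the *chain*. Their base points are $y^0,\dots,y^{2M}$.

*Base points.* In the lever, the nodes

$$p_0=y^{2\ell+1}_1,\qquad p_1=y^{2\ell+5}_0,\qquad p_2=y^1_s \tag{3.3}$$

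have the consecutive times $2\ell+4,\,2\ell+5,\,2\ell+6$, which we have renumbered. The ray of $p_0$ lies between the other two. We can therefore choose these three base points so that the vector

$$n=p_0-p_1-\beta p_2$$

vanishes.

Choose $y^0$ and the other odd-numbered base points before the last two wires in any way independent of $\omega$. In the last two wires, take $y^{2i+1}$ with the same third coordinate as $y^{2i}$. Successively let $y^{2i+2}$ be the point where its ray meets $[y^{2i},y^{2i+1}]$. In wire $i$ the vector

$$n=\alpha y^{2i}+(1-\alpha)y^{2i+1}-y^{2i+2}$$

then vanishes for some $\alpha=\alpha_i\in(0,1)$. In the last two wires $\alpha=1/2$. Base points outside the chain are arbitrary.

*Opening the flat sectors.* In a flat sector $K$, the vector $n$ involves one inner node and two outer nodes. Let $J_K$ be the length of the cross product of the outer nodes, and let $\nu$ be a unit normal to their span. Move the inner node away from the shield so that

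$$n=\delta J_K\nu\ \text{ in the lever},\qquad n=\rho\delta J_K\nu\ \text{ in a wire}. \tag{3.4}$$

Do this first for the lever and then for the wires in order, keeping $\beta$ and all $\alpha_i$ fixed. The displacements tend to zero with $\delta$. For small $\delta$ all projected triangles are nondegenerate and consistently oriented, and the boundary of the face $x_3=1$ has not moved. We thus have a triangulation of $\Gamma$ as required in §3.1.

In each sector write $x=\sum\xi_ip_i$ in terms of three nodes of consecutive times. In a flat sector use the nodes that appear in $n$. In these coordinates the mesh and the directional derivative $\partial_n$ do not depend on $\rho$ or $\delta$. In a flat sector,

$$\nabla v=|n|^{-1}\partial_nv\otimes\nu+\nabla'v,\qquad dx=J_K|n|\,d\xi. \tag{3.5}$$

The tangential part $\nabla'v$ is bounded by a multiple of $|\nabla_\xi v|$, uniformly in $\rho$ and $\delta$.

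Put $Q=1$ for the Poisson equation and $Q=\mu I+(\lambda+\mu)\nu\otimes\nu$ for elasticity. By (3.4) and (3.5),

$$\delta\,a(u,v)=\int_{\rm lever}Q\partial_nu\cdot\partial_nv\,d\xi+\frac1\rho\int_{\rm wires}Q\partial_nu\cdot\partial_nv\,d\xi+\delta\,b(u,v). \tag{3.6}$$

In each sector, $b$ is the integral of a bilinear form in $\nabla_\xi u$ and $\nabla_\xi v$ with constant coefficients. As $\delta\to0$, these converge uniformly in $\rho\le1$ to limits independent of $\rho$. Applying (2.2) and scaling on the regular sectors, we have

$$|b(u,v)|\le C_\omega\|u\|_X\|v\|_X,\qquad \|v\|_X^2\le C_\omega\,a(v,v), \tag{3.7}$$

with $C_\omega$ independent of $\rho$ and $\delta$.

We write $|v|_{\rm l}$ and $|v|_{\rm w}$ for the $L^2(d\xi)$ norms of $\partial_nv$ on the lever and on the wires. Limits in $\rho$ and $\delta$ are always taken with $\omega$ fixed. Up to the end of Lemma 5.1, the symbol $\lesssim$ hides constants independent of $\omega$, $\rho$, $\delta$ and the front. Along a sequence of parameters, such a bound is asserted for all sufficiently late members.

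## 4. A discrete singular function

Let $H$ be the space of sequences with $\|\psi\|_H^2=\sum_{k\in\mathbb Z}2^{-k}|\psi_k|^2<\infty$, and let $(S\psi)_k=\psi_{k+1}$. The operator $S/\sqrt2$ is unitary on $H$.

### 4.1. The wires and the lever

In wire $i$, write $A_k,B_k,C_k$ for the nodes $y_k^{2i},y_k^{2i+1},y_k^{2i+2}$. Its elements are

$$T^A_k=[A_k,B_k,C_k,A_{k+1}],\quad T^B_k=[B_k,C_k,A_{k+1},B_{k+1}],\quad T^C_k=[C_k,A_{k+1},B_{k+1},C_{k+1}].$$

Their volumes in $\xi$ are $4$, $2$ and $1$ times $8^{-k}/48$.

**Lemma 4.1.** *Let $v$ be piecewise linear on $\mathcal T_\infty$. In a wire put $r_k=\alpha v(A_k)+(1-\alpha)v(B_k)-v(C_k)$ and $d_k=v(B_k)-v(C_k)$. Then*

$$2^{-k}\partial_nv=\begin{cases}r_k&\text{on }T^A_k,\\ 2r_{k+1}-2d_{k+1}+d_k&\text{on }T^B_k,\\ 2r_{k+1}&\text{on }T^C_k.\end{cases} \tag{4.1}$$

*For $v\in X$, let $v^\flat$ be obtained by copying the sequence $v(y^{2M}_k)$ to all rays of the chain. Then $|v^\flat|_{\rm w}=0$ and $\|v-v^\flat\|_X\lesssim|v|_{\rm w}$.*

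*Proof.* The first and third formulas hold because $n$ is parallel to the faces $[A_k,B_k,C_k]$. On $T_k^B$, use

$$2^{-k}n=2\alpha A_{k+1}-2\alpha B_{k+1}+B_k-C_k,$$

whose coefficients sum to zero.

By (4.1), $|v|_{\rm w}$ controls $\|r\|_H$ and $\|2Sd-d\|_H\ge(2\sqrt2-1)\|d\|_H$. It therefore controls the differences between the three sequences of each wire. Summing along the chain gives the estimate. ∎

The wires thus force the whole chain to carry one sequence $\psi$. Suppose $\psi_k=t^k$. By (3.3), the values at the nodes $p_0,\dots,p_5$ of the lever are $t,1,t^s,t^2,t,t^{s+1}$. On $T_j$ the linear function extrapolates to $2v(p_{j+3})-v(p_j)$ at the origin. Hence the values of $\partial_nv$ on $T_0,T_1,T_2$ are

$$\begin{aligned}D_0(t)&=t-1-\beta(t^s-2t^2+t),\\ D_1(t)&=2t(t-1)-\beta(t^s-2t+1),\\ D_2(t)&=2(t-1)(t+\beta t^s).\end{aligned}$$

Apart from the factor $Q/48$, the first term of (3.6) becomes

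$$\mathfrak a(\psi,\psi')=\sum_{j=0}^22^{2-j}\big(D_j(S)\psi,D_j(S)\psi'\big)_H .$$

Its symbol is

$$\Phi(t)=\sum_{j=0}^22^{2-j}D_j(t)D_j(t_*),\qquad t_*=2/t.$$

**Lemma 4.2.** *The symbol $\Phi$ is positive on $|t|=\sqrt2$. If $s$ is large enough, it changes sign at some $\tau\in(2^\gamma,\sqrt2)$.*

*Proof.* On the circle $t_*=\bar t$. There $D_2(t)\neq0$, since $|\beta t^s|=1<|t|$. This proves positivity.

Now fix $t=2^\gamma$ and let $s\to\infty$. Then $\beta t^s\to0$ and $\beta t_*^s\to\infty$, so

$$\frac{\Phi(t)}{\beta t_*^s}\to(t-1)\big(-4-4t+4t(t_*-1)\big)=(t-1)(4-8t)<0 .$$

As $\Phi$ is analytic and $\Phi(\sqrt2)>0$, the second claim follows. ∎

We fix such $s$ and $\tau$. Since $\Phi(\tau)=0$, shifting the summation index shows that

$$\mathfrak a\big((\tau^k)_k,\psi\big)=0\quad\text{whenever $\psi\in H$ vanishes for all sufficiently negative }k. \tag{4.2}$$

Let $H_j\subset H$ consist of the sequences that are combinations of $1$ and $2^{-k}$ for $k\ge j$. Let $\psi^\sharp_k=2^{-k}$ for $k\ge1$, and $\psi_k^\sharp=0$ otherwise. Then $H_1=H_0+\mathbb R\psi^\sharp$.

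By Lemma 4.2 the form $\mathfrak a$ is coercive on $H$. Thus there is a unique $\chi\in H$ such that, for some numbers $\kappa_0,\kappa_1$,

$$\chi_k=\tau^k-\kappa_0-\kappa_12^{-k}\quad(k\ge0),\qquad\mathfrak a(\chi,\psi)=0\quad\forall\psi\in H_0. \tag{4.3}$$

This is the error of a scalar model of the Galerkin method. The number $\kappa_0$ is the value that the model assigns to the origin.

**Lemma 4.3.** *We have $\kappa_0\ne0$ and $\mathfrak a(\chi,\psi^\sharp)\ne0$.*

*Proof.* By the Fejér–Riesz theorem, $\Phi(t)=G(t)G(t_*)$ for a real polynomial $G$ without zeros in $|t|\le\sqrt2$. Hence $\mathfrak a(\psi,\psi')=(G(S)\psi,G(S)\psi')_H$. Both $G(S)$ and its inverse are convergent power series in $S$, so $G(S)H_j=H_j$.

It follows that $g=G(S)\chi$ is orthogonal to $H_0$. The rational function

$$\sum_{k\ge0}g_k(x/2)^k=\frac{G(\tau)}{1-\tau x/2}-\frac{\kappa_0G(1)}{1-x/2}-\frac{\kappa_1G(1/2)}{1-x/4}$$

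therefore vanishes at $x=1$ and $x=1/2$. It is not identically zero, because $G(\tau)\neq0$.

If $\kappa_0=0$, its numerator has degree at most one, a contradiction. If $\mathfrak a(\chi,\psi^\sharp)=0$, then $g\perp H_1$ and so $g_0=0$. This gives a third zero at $x=0$ to a numerator of degree at most two, again a contradiction. ∎

### 4.2. Existence on the full mesh

**Proposition 4.4.** *For fixed $\omega$ there is a sequence $(\rho,\delta)\to(0,0)$ with the following property. For each member there are a real $t\in(2^\gamma,\sqrt2)$ and a piecewise linear $w$ on $\mathcal T_\infty$, with $w(y_k)=t^kU_y$, such that*

$$a(w,v)=0\quad\text{for all } v\in X\text{ with bounded support}. \tag{4.4}$$

*Along the sequence, $t\to\tau$ and $\sqrt\delta\max_y|U_y|\to0$. On the chain, $|U_y-U_{y'}|\lesssim\rho$ and all $U_y$ tend to one unit vector $e\in\mathbb R^q$.*

*Proof.* Let $w[U,t]$ be the function with nodal values $t^kU_y$. Define a matrix $\mathbf K(t)$ by letting $U'\cdot\mathbf K(t)U$ be the integral of $\sigma(w[U,t]):\nabla w[U',t_*]$ over three consecutive elements of every sector.

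Expand $w[U',t_*]$ in nodal basis functions and rescale each term. This shows that the entries of $\mathbf K(t)U$ are the values $a(w[U,t],\phi)$ for the basis functions $\phi$ of index zero. By self-similarity, $\mathbf K(t)U=0$ gives (4.4) for all basis functions. For $t<\sqrt2$ the function $w$ has finite energy on bounded sets, so (4.4) follows by density.

According to (3.6),

$$\delta\mathbf K=\mathbf K_{\rm l}+\rho^{-1}\mathbf K_{\rm w}+\delta\mathbf K_b .$$

The first two matrices involve only the chain. Let $\mathbf K_0$ be the block of $\mathbf K_b$ on the remaining rays. In Steps 1 and 2 these matrices denote their limits as $\delta\to0$, which do not depend on $\rho$.

*Step 1: the three blocks.* The matrix $\mathbf K_0(\sqrt2)$ is positive definite. Indeed, a function with zero energy is constant or rigid on each regular sector, and it then satisfies $w(x/2)=\sqrt2w(x)$ only if it vanishes. Hence $\det\mathbf K_0(t)$ has finitely many zeros.

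The matrix $\mathbf K_{\rm w}$ depends only on the difference variables $r=r_0$ and $d=d_0$ of the wires. By (4.1), one wire contributes to $48\,U\cdot\mathbf K_{\rm w}(t)U$ the amount

$$28\,Qr\cdot r-2(16-2\varsigma)\,Qr\cdot d+2(9-2\varsigma)\,Qd\cdot d,\qquad\varsigma=t+t_* .$$

For $1\le t\le\sqrt2$ we have $2\sqrt2\le\varsigma\le3$, and so $(16-2\varsigma)^2<121<168\le56(9-2\varsigma)$. Thus the symmetric part of $\mathbf K_{\rm w}$ is positive definite in the difference variables.

The matrix $\mathbf K_{\rm l}(\tau)$ is invertible on the three rays of the lever. To see this, give $p_0,p_1,p_2$ arbitrary values $u_0,u_1,u_2$, and give $p_3,p_4,p_5$ the values $tu_0,tu_1,tu_2$. The three values $D_j$ of $\partial_n$ satisfy

$$D_1-D_0=(1-\beta)(2t-1)(u_0-u_1),\qquad D_2-D_1=\beta(2t-1)(u_2-u_1),$$

$$D_2=2t(u_0-u_1)+2\beta(t-1)u_2 .$$

The map $(u_j)\mapsto(D_j)$ is therefore invertible for $t\neq\frac12,1$. In particular it is invertible at $\tau$ and at $\tau_*$.

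*Step 2: a root for the chain.* On the chain, take $U_{y^{2M}}$ and the $2Mq$ differences as variables. The function

$$\Psi(t,\rho)=\rho^{2Mq}\det\big(\mathbf K_{\rm l}+\rho^{-1}\mathbf K_{\rm w}\big)$$

is a polynomial in $\rho$. By Step 1, $\Psi(t,0)$ is a positive multiple of $\Phi(t)^q$ near $\tau$. Since $q$ is odd, for small $\rho$ the function $\Psi(\cdot,\rho)$ changes sign at a point $\tau_\rho$, and $\tau_\rho\to\tau$.

The polynomial $\Psi(\tau,\cdot)$ is not zero. Its leading coefficient is the determinant of $\mathbf K_{\rm l}$ on the rays of the lever, times that of $\mathbf K_{\rm w}$ on the other rays of the chain. Both are nonzero by Step 1. Consequently, for all small $\rho>0$ we have $\tau_\rho\ne\tau$, and $\mathbf K_0(\tau_\rho)$ is invertible.

*Step 3: the full matrix.* Fix such a $\rho$. Divide by $\delta$ the rows of $\delta\mathbf K$ that belong to rays outside the chain. As $\delta\to0$, the determinant tends locally uniformly in $t$ to a nonzero constant times $\Psi(t,\rho)\det\mathbf K_0(t)$. This limit changes sign at $\tau_\rho$. So for small $\delta$ there is a real $t$ near $\tau_\rho$ for which $\mathbf K(t)$ has a real null vector $U$.

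The rows outside the chain bound all of $U$ by a constant $C_{\rho,\omega}$ times its maximum on the chain. Normalize that maximum to one. Let $\rho\to0$, and choose $\delta$ so small that $t\to\tau$ and $\sqrt\delta\,C_{\rho,\omega}\to0$. The rows of the chain give $|\mathbf K_{\rm w}U|\lesssim\rho$. By Step 1 the differences on the chain are $\lesssim\rho$, and we pass to a convergent subsequence. ∎

We remark that $w(x/2)=t\,w(x)$ with $t>2^\gamma$. Thus $w$ is unbounded at the origin, although it satisfies the homogeneous discrete equations at every node.

## 5. Galerkin approximation of the singular function

### 5.1. The problem on the cone

Let $\mathcal F$ be a front, normalized so that the ray of $y^{2M}$ has depth zero. Let $E$ minimize $a(E,E)$ among all $E\in X$ with $w-E\in V_{\mathcal F}$, and put $W=w-E$. By (4.4), $a(W,v)=0$ for all $v\in V_{\mathcal F}$ with bounded support.

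**Lemma 5.1.** *The parameters $\omega,\rho,\delta$ can be fixed so that, for every normalized front, $W(0)\ne0$ and*

$$\sup_{F\not\ni0}\eta_F(W)<\theta\max_{F\ni0}\eta_F(W). \tag{5.1}$$

*Here $F$ runs over the faces of $\mathcal F$.*

*Proof.* Fix a small $\omega$ and follow the sequence of Proposition 4.4. There are finitely many normalized fronts, so we may treat one front and pass to subsequences freely.

*Step 1: depths.* In each wire the depths of the rays $A,B,C$ are

$$(k,k,k),\qquad(k+1,k,k)\qquad\text{or}\qquad(k+1,k+1,k).$$

Call the wire *balanced* in the first case. Depths do not increase along the chain, so they lie between $0$ and $M$.

The last two wires cannot both be balanced. Otherwise the last nodes on the rays of $y^{2M-4}$ and $y^{2M}$ would differ in time by 4, although the tie puts these rays in a common sector. Let $K^*$ be the last unbalanced wire. It is one of the last two wires. Its ray $A$ has depth 1, and its ray $C$ has depth 0.

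*Step 2: bounds.* Let $E^0$ agree with $w$ at the nodes of index $k\ge0$ on the chain, and from the last node onwards on every other ray. Let it vanish at the remaining nodes. Then $w-E^0\in V_{\mathcal F}$. By Proposition 4.4 and (4.1),

$$|E^0|_{\rm l}\lesssim1,\qquad|E^0|_{\rm w}\lesssim\rho,\qquad\sqrt\delta\|E^0\|_X\to0 .$$

Hence $\delta a(E^0,E^0)\lesssim1$ by (3.6) and (3.7).

We have $E=E^0-Y$, where $Y$ is the $a$-orthogonal projection of $E^0$ onto $V_{\mathcal F}\cap X$. From (2.2), (3.5) and (3.7) we get $|Y|_{\rm l}\lesssim1$ and $\|Y\|_X\le C_\omega\delta^{-1/2}$.

By (3.2) and Step 1, $Y^\flat\in V_{\mathcal F}$. Test the equation $a(Y-E^0,v)=0$ with $v=Y-Y^\flat$. Then (3.6), (3.7) and Lemma 4.1 give $\rho^{-1}|Y|_{\rm w}^2\lesssim|Y|_{\rm w}$. Thus $|Y|_{\rm w}\lesssim\rho$.

Define the flux $\zeta=Q\partial_nW$ on the lever and $\zeta=\rho^{-1}Q\partial_nW$ on the wires. Since $W=(w-E^0)+Y$, the bounds above give

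$$2^{-k}|\zeta|\lesssim t^k+2^{k/2} \tag{5.2}$$

on every element of $\mathcal F$ in a flat sector with a vertex of index $k$. These indices are at most $M$. Also, by (3.6) and (3.7),

$$\int_{\text{flat sectors}}\zeta\cdot\partial_nv\,d\xi\to0 \tag{5.3}$$

for each $v\in V_{\mathcal F}$ with bounded support and fixed nodal values.

*Step 3: the value at the origin.* Lemma 4.1 gives $\|Y-Y^\flat\|_X\to0$. Since $\mathfrak a$ is coercive, the sequence that $Y^\flat$ carries on the chain is bounded in $H_0^q$. Along a subsequence, the values of $E$ on all rays of the chain therefore have a common weak limit in $H^q$. For $k\ge0$ this limit differs from $\tau^ke$ by a combination of $1$ and $2^{-k}$.

Any $\psi\in H_0^q$ can be placed on all rays of the chain and extended to some $v\in V_{\mathcal F}\cap X$. For this $v$ the wire term in $\delta a(E,v)=0$ vanishes, and $\delta b(E,v)\to0$. So the limit is $\mathfrak a$-orthogonal to $H_0^q$. By (4.3) it equals $\chi e$. It follows that

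$$W(0)=2W(y_1^{2M})-W(y_0^{2M})\to\kappa_0e,$$

which is nonzero by Lemma 4.3.

*Step 4: the flux in the last wires.* By (5.2) we may assume that $\zeta$ converges on every element. We keep the name $\zeta$ for the limit. By (4.1) it has the same value on both sides of each face $[A_k,B_k,C_k]$.

Consider first the last wire. Its ray $C$ has depth zero, and $\alpha=1/2$. Put

$$\Delta=[0,A_0,B_0,C_0],\qquad\Delta'=[0,B_0,C_0,A_1].$$

In (5.3), use functions that vanish at the origin and on all rays except $B$ and $C$. Such a function is determined by its sequences $r$ and $d$. The following choices satisfy (3.2), and their derivatives are read off from (4.1).

1. For $k\le0$, take $r=0$ and $d_j=2^{-j}1_{j\ge k}$. Then $\partial_nv$ is a nonzero constant on $T^B_{k-1}$ and vanishes elsewhere. So $\zeta=0$ on $T^B_{k-1}$.
2. For $k<0$, take $d=0$ and $r_j=1_{j=k}$. This gives $\zeta=0$ on $T^C_{k-1}\cup T^A_k$.
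3. Take $d=0$ and $r_j=2^{-j}1_{j\ge0}$. This shows that $\zeta$ has mean zero over $T^C_{-1}\cup\Delta$.
4. If the ray $B$ has depth 1, take $v(B_j)=2^{-j}1_{j\ge1}$ and $v(C_j)=0$. Then $\partial_nv=-\frac12$ on $T^B_0$, and $\partial_nv=\frac12$ on the other half of $\Delta'$. So $\zeta$ is constant on $\Delta'$.

For $q=3$ these tests are applied to each component.

If the wire is balanced, $\zeta$ is constant on $T^C_{-1}\cup\Delta$. It then vanishes on the whole wire. In that case the same tests apply to the preceding wire, whose ray $C$ also has depth zero.

In either case they apply to $K^*$. The volumes of $T^C_{-1}$, $T^A_0$ and $\Delta'$ are in the ratio $2:1:1$. Hence, for some vector $\zeta^*$,

$$\zeta=\zeta^*\ \text{ on }\Delta',\qquad\zeta=-\tfrac13\zeta^*\ \text{ on }T^C_{-1}\cup T^A_0,\qquad\zeta=0\ \text{ elsewhere in }K^*. \tag{5.4}$$

To find $\zeta^*$, let $v$ carry $\psi^\sharp$ on the chain up to and including the ray $A$ of $K^*$, and let it vanish on all other rays. This $v$ is admissible, because the rays carrying $\psi^\sharp$ have depth at least 1. On the wires, $\partial_nv$ equals $\frac12$ on the set $\Delta'$ of $K^*$ and vanishes elsewhere. The volume of $\Delta'$ in $\xi$ is $1/12$. By (5.3), Step 3 and (4.2),

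$$\zeta^*=\tfrac12\,\mathfrak a(\chi,\psi^\sharp)\,Qe,$$

where $Q$ belongs to the lever. Lemma 4.3 gives $|\zeta^*|\gtrsim1$, independently of $\omega$.

*Step 5: the indicators.* The nodal values of $W$ on $\mathcal F$ are bounded by $C_\omega\delta^{-1/2}$. So the regular elements and the tangential gradients in (3.5) contribute $o(1)$ to $\delta\eta_F(W)$, uniformly in $F$. By (3.4), (3.5) and (5.2),

$$\delta\eta_F(W)\lesssim J_K^{-1}\quad\text{for the faces in a closed flat sector }K. \tag{5.5}$$

The numbers $J_K$ are of order $\omega$ and $\omega^2$ in the last two wires, and of order one in the other flat sectors. Hence $\delta J_{K^*}\eta_F(W)\lesssim\omega$ on the lever and on all wires before $K^*$. If a wire follows $K^*$, this quantity tends to zero there. The convergence is uniform by (5.2).

It remains to consider the faces in $K^*$. The flux does not jump across $[A_k,B_k,C_k]$. Every other face stays nondegenerate as $\delta\to0$, and its normal tends to $\pm\nu$. Therefore, uniformly by (5.2),

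$$\delta J_{K^*}\eta_F(W)\to h_F\,|[\zeta]|,$$

where $\zeta$ is given by (5.4) and is extended by zero outside $K^*$.

Let $R=|C_0|$, which is of order one. The points $A_0,B_0,C_0$ are within a distance $\lesssim\omega$ of each other. We compare three kinds of faces.

- The face $[0,C_0,A_1]$ contains the origin. Its diameter is at least $R$, and its jump is $|\zeta^*|$.
- The faces of $T^C_{-1}$ have diameter at most $R+O(\omega)$ and jump at most $\frac13|\zeta^*|$.
- Any other face with a nonzero jump that avoids the origin has only vertices of index 0 or 1. Its diameter is at most $R/2+O(\omega)$, and its jump is at most $\frac43|\zeta^*|$.

Altogether,

$$\limsup\frac{\sup_{F\not\ni0}\eta_F(W)}{\max_{F\ni0}\eta_F(W)}\le\frac23+C\omega,$$

with $C$ independent of $\omega$ and of the front. Choose $\omega$ so that the right side is below $\theta$. Then take a sufficiently late member of the subsequence. ∎

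### 5.2. Transfer to the cube

The parameters are now fixed as in Lemma 5.1, and constants may depend on them.

**Lemma 5.2.** *Let $\mathcal T$ be an adapted triangulation. There are $u\in C_c^\infty(\Omega)^q$, vanishing near the origin, and $c,h_*>0$ with the following property. On every refinement of $\mathcal T$ at the origin with $h_0\le h_*$, and with $f=-\nabla\cdot\sigma(u)$,*

$$|R_hu(0)|\ge c\,h_0^{-\gamma},\qquad\max_{T\not\ni0}\eta_T<\theta\max_T\eta_T .$$

*Proof.* Let $D$ be the union of the elements of $\mathcal T$ at the origin. The set $O=\Omega\setminus D$ is open and connected. Let $\tilde w\in V$ equal $w$ in $D$, be piecewise linear in $O$, and vanish at the vertices outside $D$.

*Choice of $u$.* Let $l$ be the linear function whose gradient is the mean of $\nabla\tilde w$. In case (D), $l=0$. The functional $v\mapsto a(\tilde w-l,v)$ vanishes on affine functions.

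On the spaces $V_h$ under consideration it depends only on $v|_O$, up to the term $a(l,v)$. Indeed, if $v$ vanishes on $O$, then $a(\tilde w,v)=0$ by (4.4). To dispose of that term in case (N), we first arrange that $l=0$ there too. Adding to $\tilde w$ a multiple of the basis function of a vertex on $\Gamma$ does not change it in $D$. It changes $\int_\Omega\nabla\tilde w$ by that multiple tensored with the integral of the gradient of the basis function. These integrals span $\mathbb R^3$ as soon as each of the three faces of $\Gamma$ contains a vertex in its interior, since they are then nonzero multiples of the three normals. We include such vertices among the arbitrary ones in §3.2; they are present in all triangulations used below. More generally, the argument applies to any adapted triangulation with such vertices, and in case (N) we take this as part of the meaning of *adapted*.

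So $a(\tilde w,\cdot)$ vanishes on affine functions and depends only on $v|_O$. The restrictions $v|_O$ form a finite dimensional space that does not depend on the refinement. Consider on it the functionals $a(u,\cdot)$ with $u\in C_c^\infty(O)^q$. A function annihilated by all of them solves the homogeneous equation in $O$. It is smooth and piecewise linear, hence affine. By linear algebra there is $u\in C_c^\infty(O)^q$ with

$$a(u,v)=a(\tilde w,v)\qquad\forall v\in V_h,$$

for all refinements at the origin. Thus $R_hu=R_h\tilde w+z$ with a fixed $z\in Z$.

*Rescaling.* Let $N$ be the depth of the ray of $y^{2M}$, so that $h_0$ is comparable to $2^{-N}$. After dilation by $2^N$, the mesh agrees in $2^ND$ with a normalized front $\mathcal F$. It suffices to let $N\to\infty$ with $\mathcal F$ fixed. On $2^N\Omega$ put

$$E_N(x)=t^{-N}(\tilde w-R_h\tilde w)(2^{-N}x).$$

In $2^ND$ the rescaled function $t^{-N}\tilde w(2^{-N}x)$ equals $w$.

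Set the nodal values of $E$ to zero outside a large ball. This gives an approximation of $E$ in $X$, and for large $N$ it is a competitor for the Galerkin error $E_N$. Hence $\limsup a(E_N,E_N)\le a(E,E)$.

By (2.1), $E_N$ is bounded in $L^6$ and $\nabla E_N$ is bounded in $L^2$. Every local limit point $E'$ lies in $X$, satisfies $w-E'\in V_{\mathcal F}$, and has energy at most $a(E,E)$. So $E'=E$. It follows that

$$t^{-N}(R_hu)(2^{-N}\,\cdot\,)\to W\quad\text{at every vertex of }\mathcal F,$$

including the origin. Since $W(0)\ne0$ and $t>2^\gamma$, the first claim follows.

The quantities $\eta_F$ are invariant under dilation. Thus $t^{-N}\eta_F(R_hu)$ converges to $\eta_F(W)$ on each fixed rescaled face. On a rescaled element $T$ away from the origin, an inverse estimate gives $h_T|\nabla E_N|\le Ch_T^{-1/2}$. The rescaled $\tilde w$ contributes at most $Ch_T^{-\gamma}$. The faces far from the origin are therefore uniformly negligible. The terms $t^{-N}h_T^2\|f\|_{L^\infty(T)}$ on the original mesh also tend to zero. The second claim now follows from (5.1). ∎

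## 6. Pinpointing

For a colored triangulation $\mathcal T_0$, let $\mathcal T_{m,N}$ be obtained as follows. First bisect all elements $3m$ times. Then, $3N$ times in succession, bisect all elements that contain the origin.

**Theorem 6.1.** *Consider case (N), for either equation in (1.1), with linear elements. For every $\gamma\in(0,1/2)$ there is a colored triangulation $\mathcal T_0$ of the unit cube for which all $\mathcal T_{m,N}$ are conforming and the following hold.*

*(i) There are $u\in C_c^\infty(\Omega)^q$ and $c>0$ such that, for all large $N$, every solution on $\mathcal T_{0,N}$ pinned at the corner $0$ satisfies*

$$\|u-u_h^\bullet\|\ge c\,h_0^{-\gamma}.$$

*(ii) For every $u$ in a residual subset of $C^\infty(\overline\Omega)^q$ there are integers $N_m$ such that, on $\mathcal T_{m,N_m}$ and as $m\to\infty$,*

$$\max_Th_T\le C2^{-m},\qquad\|u-R_hu\|_1\le C2^{-m},\qquad\|u-u_h^\bullet\|\to\infty .$$

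*In both parts the data are $f=-\nabla\cdot\sigma(u)$ and the flux or traction of $u$, so they are compatible.*

*Proof.* Take $\mathcal T_0=\mathcal T(I,J)$ for any $J\ge I$. The elements of $\mathcal T_{m,0}$ at the origin are the $\Delta_{J+3m}$. So this mesh is adapted, and the $\mathcal T_{m,N}$ are its refinements at the origin. Lemmas 5.2 and 2.1 with $m=0$ give (i).

For fixed $m$, consider the continuous linear maps $u\mapsto(u-R_hu)(0)$ on $C^\infty(\overline\Omega)^q$, indexed by $N$. By Lemma 5.2 they are unbounded at some $u$. By the Banach–Steinhaus theorem for Fréchet spaces, they are unbounded at every point of a residual set. Intersect these sets over $m$.

For $u$ in the intersection, choose $N_m$ with $|(u-R_hu)(0)|\ge m$. Lemma 2.1 gives the divergence. The other two bounds follow from shape regularity, interpolation and Céa's lemma. ∎

By the first estimate of Lemma 2.1, the error at the pin cannot grow faster than $h_0^{-1/2}$. The range of $\gamma$ is therefore optimal up to its endpoint. We also remark that part (ii) separates two formulations compared in [11]. On the same meshes the Lagrange multiplier method converges with first order in the largest mesh size, while pinpointing diverges.

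## 7. Adaptive refinement in the maximum norm

Starting from a colored triangulation $\mathcal T_0$, consider the following loop for $j=0,1,2,\dots$

1. Compute the Galerkin solution $u_j=R_hu$ on $\mathcal T_j$.
2. Compute the indicators $\eta_T$ of (2.3).
3. Mark the elements with $\eta_T\ge\theta\max_{T'}\eta_{T'}$.
4. Let $\mathcal T_{j+1}$ be the coarsest conforming refinement in which every marked element is bisected.

**Theorem 7.1.** *Consider case (N) or (D), for either equation in (1.1), with linear elements. Let $\theta\in(2/3,1]$ and $\gamma\in(0,1/2)$. There are a colored triangulation $\mathcal T_0$ and an exact solution $u\in C_c^\infty(\Omega)^q$, vanishing near the origin, for which the loop only ever bisects elements at the origin. Moreover, there are $c,c'>0$ such that*

$$\|u-u_j\|_{L^\infty(\Omega)}\ge|u_j(0)|\ge c\,h_0^{-\gamma}\ge c'\,2^{c'j}\qquad\text{for all }j\ge0,$$

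*where $h_0$ refers to $\mathcal T_j$.*

*Proof.* Apply Lemma 5.2 to $\mathcal T(I,I)$, which gives $u$ and $h_*$. Choose $J$ so large that all $\Delta_J$ have diameter at most $h_*$. Let $\mathcal T_0=\mathcal T(I,J)$, colored as in §3.1. Every refinement of $\mathcal T_0$ at the origin is also a refinement of $\mathcal T(I,I)$ at the origin. So Lemma 5.2 applies to all of them.

Suppose that $\mathcal T_j$ is such a refinement. By Lemma 5.2, every marked element contains the origin. For large $J'$, the mesh $\mathcal T(I,J')$ is a conforming bisection refinement of $\mathcal T_j$ in which all marked elements are bisected. It therefore refines $\mathcal T_{j+1}$. Hence only elements at the origin are bisected, and $\mathcal T_{j+1}$ is again a refinement at the origin.

By induction, Lemma 5.2 gives $|u_j(0)|\ge c\,h_0^{-\gamma}$ for all $j$. Each step performs (3.1) in at least one sector. The number of sectors is fixed, and the times of the last nodes of a front differ by a bounded amount. Thus $h_0$ decreases exponentially in $j$. ∎

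The indicator does locate the error correctly in this example. The failure lies in the refinement, which increases the error at the place where it is applied.

## 8. Conclusions

In three dimensions, newest vertex bisection does not ensure pointwise convergence of linear finite elements, even for the Poisson equation on a cube with a smooth solution. As a result, pinpointing can diverge for compatible data, and the plain adaptive loop for the maximum norm can diverge when $\theta>2/3$. The orthogonality constraint advocated in [11] avoids the first failure, since it needs no point values.

The initial triangulation is specially built, and its shape constant is large. The results say nothing about a particular well-shaped initial mesh, and they do not contradict the experiment in [11, Example 2.1]. The threshold $2/3$ belongs to the weighting by face diameters in (2.3). We have not treated smaller marking parameters, several bisections per marked element, or elements of higher degree.
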